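# The Sample Complexity of Unsupervised Translation for Understanding Animal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised translator must be learned without any example of a correct translation, as is the case for recordings of whales. A known theorem shows that this is possible given a prior over the target language, under two conditions: (1) correct translations have cross-entropy at most $\eta$ under the prior; and (2) every inaccurate translator in the family $\Theta$ outputs a sentence of prior probability below $2^{-K}$ more than a $\gamma$ fraction of the time. That theorem requires $\eta<\gamma K/2$ and uses $O(\log|\Theta|/\gamma^2)$ samples.

We determine the optimal number of samples under these hypotheses, up to absolute constants and for every size of $\Theta$, provided $\gamma\le1/4$ and $\eta$ is at least a constant times $\gamma\log(1/\gamma)$. It is of order $\log|\Theta|/\gamma$ for families of moderate size. It then saturates at order $(\gamma/\eta)2^{\eta/\gamma}$, which suffices even for infinite families.

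We also find the exact value of $\eta$ at which translation becomes impossible, about twice the earlier limit, and give matching bounds on the cost of approaching it. Finally, we compare unsupervised and supervised translation for a given family.

## 1 Introduction

Machine translation between human languages is usually trained on parallel texts. None exist for animal communication, and even untranslated recordings are expensive. It therefore matters how many recordings are needed.

Anonymous [2022] gave a framework in which this question is precise. The learner receives source sentences and a prior over the target language, and two conditions are assumed.

- *An accurate prior:* correct translations cost at most $\eta$ bits on average under the prior.
- *No plausible ambiguities:* an inaccurate translator incurs a cost above $K$ bits with probability greater than $\gamma$.

Their main theorem (Theorem 3.3 there) says that if $\eta<\gamma K/2$, then an algorithm called UNFISHY finds an accurate translator in $\Theta$ with probability $1-\delta$ from $O((\log|\Theta|+\log(1/\delta))/\gamma^2)$ samples.

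A standard sharpening of their concentration argument replaces $\gamma^2$ by $\gamma$. The resulting bound is still not optimal, because it ignores a feature of the framework: translators are one-to-one, so each has only one unit of prior probability to spread over its outputs. Using this, we prove the following.

- *The optimal bound for every family size* (Thm. 3.3). The sample complexity stops growing with $|\Theta|$ once it reaches order $(\gamma/\eta)2^{\eta/\gamma}$. We give matching bounds before, during and after this transition.
- *Optimal bounds for weaker priors* (Thm. 3.4). Any positive gap $G=\gamma K-\eta$ suffices. For small gaps, the cost grows slightly more slowly than $1/G$, whereas the standard argument gives $1/G^2$.
- *The exact threshold* (Thm. 3.5). Translation to every accuracy is guaranteed if and only if $\eta\le\gamma K+(1-\gamma)\log\frac1{1-2^{-K}}$.

Section 4 measures what is lost by not having parallel data. Earlier work is discussed in Appendix A.

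**On scope and computational tractability.** The matching bounds assume $\gamma\le 1/4$. Thm. 3.3 is tight for fixed $\delta$, and Thm. 3.4 is tight in $\delta$ too. When $\eta>\gamma K/2$ and $\log|\Theta|$ or $1/G$ is exponential in $\eta/\gamma$, we give upper bounds but do not determine the exact order. Like UNFISHY, our algorithms use exhaustive search.

## 2 A framework for unsupervised translation

We use the framework of Anonymous [2022]. The source language is a distribution $\mu$ on a set $\mathcal X$, and the prior is a distribution $\rho$ on a set $\mathcal Y$. Both sets are finite or countable. The learner knows $\rho$ and a family $\{f_\theta:\mathcal X\hookrightarrow\mathcal Y\}_{\theta\in\Theta}$ of one-to-one translators. The family contains an unknown ground truth $f_t$.

For a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ with $\ell(y,y)=0$, the error of a function $f$ is
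$$\mathrm{err}(f):=\mathbb E_{x\sim\mu}[\ell(f_t(x),f(x))].$$

Logarithms are in base 2. Given $K>0$, define the *cost*, *plausible set* and *implausibility* of $\theta$ by
$$L_\theta(x):=-\log\rho(f_\theta(x)),\qquad S_\theta:=\{x: L_\theta(x)\le K\},\qquad p(\theta):=\mu(S_\theta^c).$$
Because $f_\theta$ is one-to-one, its costs satisfy Kraft's inequality:
$$\sum_{x}2^{-L_\theta(x)}\le1.\tag{1}$$
In particular, at most $2^s$ sentences have cost at most $s$.

## 3 Necessary and sufficient data for unsupervised translatability

The two conditions are unchanged from Anonymous [2022]. Here $\eta>0$ and $\epsilon,\gamma\in(0,1)$.

**Condition 3.1** (Accurate prior). $\mathbb E_{x\sim\mu}[L_t(x)]\le\eta$.

**Condition 3.2** (No plausible ambiguities). *Every $\theta\in\Theta$ with $\mathrm{err}(f_\theta)\ge\epsilon$ has $p(\theta)>\gamma$.*

Fix $2\le N\le\infty$ and $\delta\in(0,1)$. Let $m^*$ be the least $m$ for which some learner, given $m$ iid samples from $\mu$, achieves error below $\epsilon$ with probability at least $1-\delta$ on every instance that has $|\Theta|\le N$ and satisfies both conditions. The value $N=\infty$ places no restriction on $\Theta$.

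Our algorithms output a member of $\Theta$ and use neither $\ell$ nor $\epsilon$. Our lower bounds use finite instances and the 0-1 loss, and they apply to randomized learners that may output any function. Write
$$v:=\log N,\qquad h:=\eta/\gamma,\qquad G:=\gamma K-\eta .$$
In each statement, $C$ is a sufficiently large absolute constant. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

**Theorem 3.3** (Every family size). *Let $\gamma\le1/4$, $\delta\le1/8$ and $C\gamma\log(1/\gamma)\le\eta\le\gamma K/2$. For $2\le N\le\infty$, put*
$$M:=\min\left\{\frac{v}{\gamma\log(2/u)},\ \frac{2^h}{h}\right\},\qquad\text{where}\quad u:=\max\left\{1-\frac{\log(v/\gamma)}h,\ \frac1h\right\}.$$
*Then $m^*=O(M\log(1/\delta))$ for every $\epsilon$, and $m^*=\Omega(M)$ whenever $\epsilon\log(8/\epsilon)\le\gamma$.*

Thus $M$ has order $v/\gamma$ when $v/\gamma\le2^{0.99h}$, and it equals $2^h/h$ when $v/\gamma\ge2^h$. The lower restriction on $\eta$ holds for all $\gamma\le 1/4$ as soon as $\eta\ge C/2$.

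The next theorem covers priors that are too weak for the earlier result. For $z\ge1$, let
$$\Lambda(z):=\min\left\{K,\ \frac G\gamma+\log\left(2+\frac zG\right)\right\},\qquad F:=\frac{K^2}{G}\left(\frac{v}{\Lambda(v)}+\frac{\log(1/\delta)}{\Lambda(1)}\right).$$

**Theorem 3.4** (Every positive gap). *Let $\eta<\gamma K$ and $N<\infty$.*

*(a) For every $\gamma\in(0,1)$, we have $m^*=O\big(\gamma K^2(v+\log(1/\delta))/G^2\big)$. When $\eta\le\gamma K/2$, this is $O((v+\log(1/\delta))/\gamma)$.*

*(b) If $\gamma\le1/4$, then $m^*=O(F)$.*

*(c) If $\gamma,\epsilon\le1/4$, $\delta\le1/8$, $h\ge C\log\frac{2v}{\min\{\gamma,G\}}$ and $\epsilon\log(8/\epsilon)\le\min\{\eta,G\}/4$, then $m^*=\Omega(F)$.*

Part (a) is the standard sharpening mentioned in Section 1. Part (c) allows every $\epsilon\le1/4$ once $\eta$ and $G$ are at least 5 bits. It therefore applies even to constant accuracy, where Occam's razor gives supervised learning from $O(v+\log(1/\delta))$ examples.

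**Theorem 3.5** (The threshold). *Let $2^{-K}\le\gamma\le1/4$, and put $\eta^*:=\gamma K+(1-\gamma)\log\frac1{1-2^{-K}}$.*

*(a) If $\eta\le\eta^*$, then $m^*=O\big(K^24^K(2^K+\log(1/\delta))\big)$ for every $\epsilon$, even when $N=\infty$.*

*(b) If $\eta>\eta^*$ and $\delta<1/2$, then $m^*=\infty$ for all sufficiently small $\epsilon$, even when $N=2$. If $\eta>\eta^*+1$, this holds for all $\epsilon\le1/2$.*

So the sample complexity stays bounded up to and including the threshold, and then jumps to infinity. The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

## 4 Comparison with supervised translation

The quantity $\log|\Theta|$ can greatly overestimate what a supervised learner needs. We therefore also use a standard measure from multiclass learning. The *graph dimension* of a family is the largest $d$ for which there are pairs $(x_1,y_1),\dots,(x_d,y_d)$ such that every subset of $[d]$ equals $\{i:f_\theta(x_i)=y_i\}$ for some $\theta$.

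**Theorem 4.1.** *Let $\gamma\le1/4$, $\delta\le1/8$, $\eta\le\gamma K/2$ and $d\ge2$. Under Conditions 3.1 and 3.2, every family of graph dimension at most $d$, finite or infinite, can be learned from*
$$O\left(\frac{d\,(h+\log(1/\gamma))+\log(1/\delta)}{\gamma}\right)$$
*unlabeled samples. If $h\ge C\log(d/\gamma)$, $\epsilon\le1/4$ and $\epsilon\log(8/\epsilon)\le\eta/4$, then this order is necessary in the worst case over such families.*

In the latter range, the optimal order is $d\eta/\gamma^2+\log(1/\delta)/\gamma$. Each dimension costs $\eta/\gamma$ times as much as one bit of $\log|\Theta|$.

Against the best supervised learner, which may output a function outside the family, the loss can be exponential.

**Proposition 4.2.** *For all $\eta,\gamma,K,\epsilon,\delta$ as in the lower bound of Thm. 3.3, there is a finite family with the following properties. It can be learned from $O(\log(1/\delta)/\epsilon)$ labeled examples under every source distribution. For some prior, it requires $\Omega(2^h/h)$ unlabeled samples under Conditions 3.1 and 3.2.*

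Both results are proved in Appendix E.

## References

Anonymous. A theory of unsupervised translation for understanding animal communication. Submission to the NeurIPS Workshop on Information-Theoretic Principles in Cognitive Systems, 2022.

M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.

D. Berend, A. Kontorovich, and G. Zagdanski. The expected missing mass under an entropy constraint. *Entropy*, 19(7):315, 2017.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. Cortes, S. Greenberg, and M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. arXiv:1310.5796, 2013.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16, 2015.

S. Goldwasser, D. F. Gruber, A. T. Kalai, and O. Paradise. A theory of unsupervised translation motivated by understanding animal communication. In *NeurIPS*, 2023. arXiv:2211.11081.

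Y. Han, J. Jiao, and T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Transactions on Information Theory*, 61(11), 2015.

R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *STOC*, 1989.

L.-P. Liu and T. Dietterich. Learnability of the superset label learning problem. In *ICML*, 2014.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5), 2006.

B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4, 1989.

Z. Yang, J. Barkoczi, R. Schlüter, and H. Ney. Sequence-level unsupervised training in speech recognition: A theoretical study. arXiv:2603.02285, 2026.

## A Related work

**Unsupervised translation.** The framework, the two conditions and the idea of minimizing a truncated log-loss are due to Anonymous [2022]. Their Appendix D sketches a reduction to supervised learning that loses a factor $\log|\mathcal Y|$. Thm. 4.1 has no dependence on $|\mathcal Y|$.

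Goldwasser et al. [2023] develop the framework further and analyze maximum likelihood in random models of language. In their common nonsense model, correct translations always have positive prior probability and wrong translators are exposed by outputs of probability zero. For that model they prove a $1/m$ error rate and a matching lower bound. Our bounds concern the worst case under Conditions 3.1 and 3.2, where the correct translator may itself be implausible nearly a $\gamma$ fraction of the time. Yang et al. [2026] study unsupervised speech recognition under different, structural conditions.

**Distributions of bounded entropy.** Berend et al. [2017] bound the unseen mass of a distribution of bounded entropy, and Han et al. [2015] study the $\ell_1$ estimation of such distributions. In both problems the error decays like entropy divided by $\log m$. The exponential scale in Thm. 3.3 comes from the same phenomenon. The additional work here is to select a translator from a prescribed family using an imperfect prior, with only a constant-factor loss in $m$, for every family size.

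**Learning theory.** Obtaining fast rates by bounding variance in terms of excess risk is a standard idea [Massart and Nédélec, 2006]. In Appendix C.2 we derive such a bound from Kraft's inequality.

The graph dimension goes back to Natarajan [1989]. Labels that reveal the hypothesis, which we use in Appendix E, appear in Daniely et al. [2015]. The plausible translations of a sentence resemble the candidate label sets of Liu and Dietterich [2014]. Our lower bounds use Gilbert–Varshamov codes, Le Cam's two-point method, and a second-moment argument in the style of the leftover hash lemma [Impagliazzo et al., 1989].

## B Notation and standard tools

We write $\hat\mu$ for the empirical distribution of the $m$ samples and $\hat{\mathbb E}$ for expectation under it. The concentration inequalities below are standard; see Boucheron et al. [2013].

**Bernstein's inequality.** Let $\hat a$ be the average of $m$ iid variables in $[0,b]$ with mean $a$. With probability at least $1-2e^{-z}$, for every $\lambda\in(0,1]$,
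$$|\hat a-a|\le\sqrt{\frac{2abz}m}+\frac{bz}m\le\lambda a+\frac{2bz}{\lambda m}.\tag2$$

**Chernoff bounds.** A binomial variable $X$ satisfies $\Pr[X\ge a]\le(e\,\mathbb EX/a)^a$ and $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$.

**McDiarmid's inequality.** If changing one sample changes $Q$ by at most $c$, then $\Pr[Q\ge\mathbb EQ+a]\le\exp(-2a^2/(mc^2))$.

**Small sets.** Let $V_k:=\sup_{|A|\le k}|\hat\mu(A)-\mu(A)|$. Changing one sample changes $V_k$ by at most $1/m$. Since $V_k\le\sqrt k\,\|\hat\mu-\mu\|_2$ and $\mathbb E\|\hat\mu-\mu\|_2^2\le1/m$,
$$\mathbb EV_k\le\sqrt{k/m}.\tag3$$

**Greedy codes.** Suppose a uniform word of $\mathbb Z_q^k$ agrees with a fixed word in at least $\alpha k$ positions with probability at most $\pi$. Then greedy selection gives at least $1/\pi$ words, any two of which differ in more than $(1-\alpha)k$ positions.

## C Conditions 3.1 and 3.2 imply translatability at the optimal rate

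By Cond. 3.2, it is always enough to output some $\hat\theta$ with $p(\hat\theta)\le\gamma$.

### C.1 Intuition via a concrete example

Suppose translator A is correct, and translator B is implausible only slightly more often than A. Say that A makes sense of what whales say about squid, while B makes sense of what they say about orcas. The more common these topics are, the noisier the comparison between A and B.

However, A must pay for every squid sentence that it translates plausibly. By (1), the payment is roughly at least the entropy of those sentences. It comes out of the budget $\eta$, which leaves less for implausible outputs. So whatever adds noise to the comparison also widens A's lead. The proofs below quantify this trade.

### C.2 Proof of Thm. 3.4(a) and (b)

Let $J_\theta:=\mathbb E[L_\theta\mathbf 1_{S_\theta}]$ be the cost spent on plausible sentences, and let $\hat J_\theta$ be its empirical version. Cond. 3.1 implies
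$$Kp(t)+J_t\le\eta.\tag4$$

**Algorithm C.1** (Discounted UNFISHY). *Output $\hat\theta\in\Theta$ minimizing $\hat\Phi(\theta):=K\hat\mu(S_\theta^c)+\frac12\hat J_\theta$.*

UNFISHY is the same rule without the factor $\frac12$.

*Proof of (a).* Each $\hat\Phi(\theta)$ is an average of variables in $[0,K]$. Its mean is at most $\gamma K-G$ for $\theta=t$, and it exceeds $\gamma K$ if $p(\theta)>\gamma$.

Apply (2) to all $\theta$ with $z=\ln(2N/\delta)$, $\lambda=G/(4\gamma K)$ and $m\ge32\gamma K^2z/G^2$. The additive term is at most $G/4$. So with probability at least $1-\delta$, we have $\hat\Phi(t)\le\gamma K-G/2<\hat\Phi(\theta)$ for all $\theta$ with $p(\theta)>\gamma$. □

For (b), we bound the sampling error of a set by its entropy. Put
$$H_A:=\sum_{x\in A}\mu(x)\log\frac1{\mu(x)},\qquad W_A:=H_A+G+\frac{G\mu(A)}\gamma .$$

**Lemma C.2.** *Let $\mathcal A$ be a fixed collection of at most $2N$ finite sets, none containing a sentence of mass above $1/2$. If $m\ge CF$, then with probability at least $1-\delta/2$,*
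$$K\,|\hat\mu(A)-\mu(A)|\le W_A/16\qquad\text{for all }A\in\mathcal A.$$

*Proof.* Take $A\in\mathcal A$ with $s:=\mu(A)>0$; sets of mass zero have no sampling error. Each $x\in A$ has $\mu(x)\le\min\{s,1/2\}$. Hence $s\le H_A$ and $s\log(2+1/s)\le2H_A$. Since $2+1/G\le(2+1/s)(1+s/G)$, we also have $\log(2+1/G)\le\log(2+1/s)+2s/G$. Therefore
$$sG\Lambda(1)\le G\cdot\frac{Gs}\gamma+2GH_A+2H_A^2\le2W_A^2.$$

Let $A_1$ consist of the sentences of $A$ with mass above $v^{-1/2}$, and let $A_2:=A\setminus A_1$. Write $\Lambda_1:=\Lambda(1)$ and $\Lambda_2:=\Lambda(v)$. We have $\mu(A_2)\log v\le2H_A$ and $\Lambda_2\le\Lambda_1+\log v$. Thus
$$\mu(A_i)\,G\Lambda_i\le3W_A^2\qquad(i=1,2).$$

As $A$ varies, $A_1$ takes at most $2^{\sqrt v}$ values and $A_2$ takes at most $2N$. With probability at least $1-\delta/2$, inequality (2) therefore holds for all these sets, with $z_1=O(\sqrt v+\log(1/\delta))$ and $z_2=O(v+\log(1/\delta))$ respectively.

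Next, $\Lambda_1\le\Lambda_2\le2\sqrt v\,\Lambda_1$. This is clear if $\Lambda_1=K$. Otherwise it follows from $\Lambda_1\ge1$ and $1+\log v\le2\sqrt v$. So $m\ge CF$ implies $m\ge C'K^2z_i/(G\Lambda_i)$ for both $i$, where $C'$ is proportional to $C$. Using $\Lambda_i\le K$,
$$K|\hat\mu(A_i)-\mu(A_i)|\le\sqrt{\frac{2\mu(A_i)G\Lambda_i}{C'}}+\frac{G\Lambda_i}{C'K}\le\left(\sqrt{\frac6{C'}}+\frac1{C'}\right)W_A\le\frac{W_A}{32}.$$
Adding the two bounds proves the lemma. □

*Proof of (b).* Let $m\ge CF$. Note that $F\ge K(v+\log(1/\delta))/G$ and $K/G\ge1$. By (2), with probability at least $1-\delta/2$, every $\theta$ satisfies
$$|\hat J_\theta-J_\theta|\le\frac{J_\theta}2+\frac G8,\qquad|\hat\mu(S_\theta^c)-p(\theta)|\le\frac1{32}.\tag5$$
By (4) and (5), $\hat\Phi(t)\le\eta+G/16+K/32\le K/4+K/32$. Hence $p(\hat\theta)\le3/8$.

Let $T:=S_t$, and note that $p(t)\le\gamma$ by (4). A sentence of mass above $1/2$ belongs to every $S_\theta$ with $p(\theta)\le3/8$. So Lemma C.2 applies to the sets $T\setminus S_\theta$ and $S_\theta\setminus T$, taken over all such $\theta$. Assume that its conclusion holds.

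For these $\theta$, inequality (1) and the log-sum inequality give
$$J_\theta\ge\sum_{x\in S_\theta}\mu(x)\log\frac{\mu(S_\theta)}{\mu(x)}.$$
All terms are nonnegative. A term with $\mu(x)\le1/2$ is at least $\frac14\mu(x)\log\frac1{\mu(x)}$, because $\log(8/5)\le3/4$. Writing $S:=S_{\hat\theta}$ and $p:=p(\hat\theta)$, we get
$$W_{T\setminus S}\le4J_t+G+Gp/\gamma,\qquad W_{S\setminus T}\le4J_{\hat\theta}+2G.$$

Since $\hat\mu(S^c)-\hat\mu(T^c)=\hat\mu(T\setminus S)-\hat\mu(S\setminus T)$, it follows that
$$\begin{aligned}0\ge\hat\Phi(\hat\theta)-\hat\Phi(t)&\ge K(p-p(t))-\frac{4J_t+4J_{\hat\theta}+3G+Gp/\gamma}{16}+\frac{J_{\hat\theta}}4-\frac{3J_t}4-\frac G8\\&=\left(K-\frac G{16\gamma}\right)p-\big(Kp(t)+J_t\big)-\frac{5G}{16}.\end{aligned}$$
By (4), $(K-\frac G{16\gamma})p\le\gamma K-\frac{11}{16}G\le(K-\frac G{16\gamma})\gamma$. The common factor is positive, so $p\le\gamma$. □

### C.3 Proof of the upper bound in Thm. 3.3

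Fix an absolute constant $u_0\le1/8$ such that $8e\sqrt u\le(u/2)^{1/4}$ for all $u\le u_0$. The hypothesis on $\eta$ gives $h\ge2C$ and $\gamma\ge2^{-h/C}$. We use these facts freely, with $C$ large in terms of $u_0$.

If $u\ge u_0$, then $v/\gamma=2^{h(1-u)}\le2^h/h$. So $M=\Omega(v/\gamma)$, and Thm. 3.4(a) suffices. From now on let $u<u_0$. Since $v/\gamma\ge2^{h(1-u)}$ and $\log(2/u)\le h$,
$$M\ge2^{h(1-u)}/h\ge2^{3h/4}.\tag6$$

**Algorithm C.3** (Stepped UNFISHY). *Let $\varphi(s):=\frac14\mathbf 1[s>h/2]+\frac34\mathbf 1[s>2h]$. Output $\hat\theta\in\Theta$ minimizing $\hat{\mathbb E}[\varphi(L_\theta)]$.*

The objective takes finitely many values, so a minimizer exists even for infinite $\Theta$. We show that $m\ge128M\log(1/\delta)$ samples suffice.

**Step 1: reduction to an expectation.** Define
$$B_\theta:=\{x:L_\theta(x)>2h\},\qquad Z:=\{x:L_t(x)>h/2,\ \mu(x)>0\},$$
$$V:=V_{2^{h/2}},\qquad D:=\sup_\theta\,(\mu-\hat\mu)(B_\theta\cap Z).$$
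Since $K\ge2h$, we have $p(\theta)\le\mu(B_\theta)$. Markov's inequality gives $\mu(Z)\le2\gamma\le1/2$.

By (1), the sets $\{L_\theta\le h/2\}$ and $\mathrm{supp}(\mu)\setminus Z$ each have at most $2^{h/2}$ elements. Hence
$$\mu(B_\theta)\le\hat\mu(L_\theta>h/2)+V\qquad\text{and}\qquad\mu(B_\theta)\le\hat\mu(B_\theta)+V+D.$$
Average these with weights $\frac14$ and $\frac34$, and use the choice of $\hat\theta$. This gives
$$p(\hat\theta)\le Q:=\hat{\mathbb E}[\varphi(L_t)]+V+\tfrac34D.$$

We will prove that
$$\mathbb E[\varphi(L_t)]+\tfrac34\mathbb ED\le\frac\eta{h+1}+\frac\gamma{8h}.\tag7$$
This is enough. By (3) and (6), $\mathbb EV\le2^{-h/8}\le\gamma/(8h)$. So (7) gives $\mathbb EQ\le\gamma-\frac\gamma{h+1}+\frac\gamma{4h}\le\gamma-\frac\gamma{4h}$. One sample changes $Q$ by at most $3/m$. McDiarmid's inequality and (6) then give $\Pr[Q>\gamma]\le\exp(-m\gamma^2/(72h^2))\le\delta$.

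**Step 2: rare sentences are expensive.** For $x\in Z$, define
$$c(x):=L_t(x)+\frac{2^{-L_t(x)}}{2\mu(x)}.$$
We claim that
$$\sum_{x\in Z}\mu(x)c(x)\le\eta,\qquad c(x)\ge\max\left\{L_t(x),\ \log\frac1{2\mu(x)}\right\}.\tag8$$
Let $R:=\sum_{x\in Z}2^{-L_t(x)}$. By (1), every $x\notin Z$ has $L_t(x)\ge\log\frac1{1-R}\ge R$. These sentences have total mass at least $1/2$, so they contribute at least $R/2$ to $\mathbb E L_t$. This proves the first inequality. For the second, put $y:=2^{-L_t(x)}/(2\mu(x))$. Then $c(x)=\log\frac1{2\mu(x)}+y-\log y$, and $y\ge\log y$.

Next, let $\psi(x):=\mathbb E(1-\hat\mu(x)/\mu(x))_+$ and $z:=m\mu(x)$. The sentences in any $Z'\subseteq Z$ contribute at most $\sum_{x\in Z'}\mu(x)\psi(x)$ to $\mathbb ED$. We have
$$\psi(x)\le\frac1{2\sqrt z},\qquad1-\psi(x)\ge\frac{\min\{z,1\}}2.\tag9$$
The first bound holds because $\psi(x)=\frac12\mathbb E|1-\hat\mu(x)/\mu(x)|$ and the ratio has variance at most $1/z$. It implies the second when $z\ge1$. When $z<1$, we have $\psi(x)=(1-\mu(x))^m\le e^{-z}\le1-z/2$.

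**Step 3: proof of (7).** There are two cases.

*Case 1: $M=2^h/h$.* By (8) and the monotonicity of $\varphi$, it suffices to show for each $x\in Z$ that
$$\varphi(c(x))+\tfrac34\psi(x)\le\frac{c(x)}{h+1}.$$
If $c(x)>2h$, the left side is at most $7/4\le2h/(h+1)$. If $h+1\le c(x)\le2h$, the left side is at most $1$.

Otherwise $c(x)=h+1-j$ with $0<j<h/2+1$, and we need $\frac34(1-\psi(x))\ge j/(h+1)$. By (8), $z\ge m2^{-c(x)-1}\ge4\cdot2^j/h$.

- If $j\le\frac38(h+1)$, the second bound in (9) gives $\frac34(1-\psi(x))\ge\frac38\min\{z,1\}\ge j/(h+1)$.
- If $j$ is larger, then $z\ge25$. The first bound in (9) gives $\frac34(1-\psi(x))\ge\frac23\ge j/(h+1)$.

*Case 2: $M=v/(\gamma\log(2/u))$.* Here $N$ is finite. Let
$$\omega:=\sqrt u,\qquad Z_1:=\{x\in Z:\mu(x)<h^4/m\},\qquad s:=\mu(Z_1).$$
By (9), $Z\setminus Z_1$ contributes at most $\gamma/h^2$ to $\mathbb ED$. The contribution of $Z_1$ is $D_1:=\sup_\theta(\mu-\hat\mu)(B_\theta\cap Z_1)\le s$.

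Note that $\varphi(c)\le c/(2h)$ for all $c\ge0$. So if $s<\gamma/4$, the left side of (7) is at most $\gamma/2+\gamma/4+\gamma/h^2$, and (7) holds. Assume now that $s\ge\gamma/4$.

Suppose $D_1>(1-2\omega)s$ and $\hat\mu(Z_1)\ge s/2$. Then some $\theta$ has $\mu(Z_1\setminus B_\theta)<2\omega s$ and $\hat\mu(Z_1\cap B_\theta)<2\omega s\le s/4$. It follows that $\hat\mu(Z_1\setminus B_\theta)>s/4$. For a fixed $\theta$ with $\mu(Z_1\setminus B_\theta)<2\omega s$, the Chernoff bound shows that this has probability at most
$$(8e\omega)^{ms/4}\le(u/2)^{m\gamma/64}\le N^{-2}.$$
Therefore $\Pr[D_1>(1-2\omega)s]\le1/N+e^{-m\gamma/32}\le1/h^2$, since both $v$ and $m\gamma$ are at least $\gamma2^{3h/4}$. Consequently,
$$\mathbb ED\le(1-2\omega)s+3\gamma/h^2.$$

For $x\in Z_1$, (6) and (8) give
$$c(x)\ge h(1-u)-5\log h-1\ge(h+1)(1-\omega).$$
The last step uses $h(\omega-u)\ge h\omega/2\ge\sqrt h/2$. Thus on $Z_1$,
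$$\varphi(c(x))+\tfrac34(1-2\omega)\le\frac{c(x)}{h+1},$$
because the left side is at most $1-\omega$ when $c(x)\le2h$, and at most $7/4$ otherwise. On $Z\setminus Z_1$, we have $\varphi(c(x))\le c(x)/(h+1)$.

Sum these inequalities against $\mu$ and apply (8). The left side of (7) is at most $\eta/(h+1)+3\gamma/h^2$, as required. □

### C.4 Proof of Thm. 3.5(a)

Put $\kappa:=2^{-K}\le1/4$, $T:=S_t$ and $p:=p(t)$.

**Lemma C.4.** *If $\eta\le\eta^*$, then either $p\le\gamma-\kappa/(2K)$, or $T$ is a single sentence of mass at least $1-\gamma$.*

*Proof.* We may assume $p\ge\gamma/2$, since otherwise the first alternative holds. The set $T$ is nonempty because $\eta^*<K$. For $0<r\le\kappa$, define
$$\mathrm{ce}(a,r):=a\log\frac1r+(1-a)\log\frac1{1-r}.$$
This is strictly increasing in $a$, with slope at most $\log(1/r)$. For fixed $a>0$, it is minimized at $r=\min\{a,\kappa\}$. In particular, $\mathrm{ce}(\gamma,r)\ge\mathrm{ce}(\gamma,\kappa)=\eta^*$.

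Let $r$ be the largest value of $2^{-L_t(x)}$ over $x\notin T$. It is positive, since $p>0$ and $\mathbb EL_t<\infty$. By (1), each $x\in T$ has $2^{-L_t(x)}\le1-r-(|T|-1)\kappa$. So $\eta^*\ge\mathbb EL_t\ge\mathrm{ce}(p,r)$, which forces $p\le\gamma$. This settles the case $|T|=1$.

If $|T|\ge2$, the same bound gives $\eta^*\ge\mathrm{ce}(p,r)+(1-p)\kappa$. With $r':=\min\{p,\kappa\}\ge\kappa/2$,
$$\mathrm{ce}(p,r)\ge\mathrm{ce}(p,r')\ge\eta^*-(K+1)(\gamma-p).$$
Hence $\gamma-p\ge\frac{3\kappa}{4(K+1)}\ge\frac\kappa{2K}$, using $K\ge2$. □

Now let $\hat\theta$ minimize $\hat\mu(S_\theta^c)$. Every $S_\theta$ has at most $2^K$ elements, so $p(\hat\theta)\le p+2V_{2^K}$. By (3) and McDiarmid's inequality, the stated sample size gives $V_{2^K}\le\kappa/(4K)$ with probability at least $1-\delta$.

In the first alternative of the lemma, $p(\hat\theta)\le\gamma$ follows at once. In the second, $p(\hat\theta)<3/4$, so $S_{\hat\theta}$ contains the sentence of $T$. Again $p(\hat\theta)\le\gamma$. □

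## D Lower bounds

### D.1 A family of hard languages

Our instances contain a sentence whose translation is one bit of information about $t$. The following lemma chooses a bit that is hard to guess.

**Lemma D.1.** *Let $P_1,\dots,P_n$ and $P$ be distributions on a finite set, with $\sum_oP_\theta(o)^2/P(o)\le\Gamma$ for all $\theta$. There is a map $a:[n]\to\{\pm1\}$ such that, for uniform $\theta$, every rule for guessing $a(\theta)$ from $o\sim P_\theta$ succeeds with probability at most $\frac12+\frac12\sqrt{\Gamma/n}$.*

*Proof.* The best rule succeeds with probability $\frac12+\frac1{2n}\sum_o|\sum_\theta a(\theta)P_\theta(o)|$. For independent uniform signs, the expectation of the outer sum is at most $\sum_o(\sum_\theta P_\theta(o)^2)^{1/2}$. By Cauchy–Schwarz with weights $P(o)$, this is at most $\sqrt{n\Gamma}$. Some choice of signs is no worse than the average. □

**The construction.** Take a code $\Theta\subseteq\mathbb Z_q^k$, a map $a:\Theta\to\{\pm1\}$, and parameters $b\ge0$, $\sigma,\xi>0$ and $0\le r<2^{-K}$. Put $U:=[k]\times\mathbb Z_q$, $\mathcal X:=\{x_0,x_1\}\sqcup U$ and $\mathcal Y:=\{y_0,y_{+1},y_{-1}\}\sqcup U$.

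1. *Translators.* Set $f_\theta(x_0):=y_0$, $f_\theta(x_1):=y_{a(\theta)}$ and $f_\theta(i,j):=(i,j-\theta_i)$. These maps are one-to-one.
2. *Source.* When the ground truth is $t$, set $\mu_t(x_1):=\epsilon$ and $\mu_t(i,j):=\frac b{kq}+\frac\sigma k\mathbf 1[j=t_i]$. The remaining mass is on $x_0$.
3. *Prior.* Set $\rho(y_{\pm1}):=\epsilon/2$, $\rho(i,0):=\xi/k$, and $\rho(i,j):=r$ for $j\ne0$. The remaining mass is on $y_0$.

We will always have $g:=b+\sigma\le1/2$, $\epsilon\le1/4$ and $kqr\le\xi\le1/8$. Then $\rho(y_0)\ge1-\epsilon-2\xi\ge1/2$, so $-\log\rho(y_0)\le2\epsilon+4\xi$. With $p_0:=b(1-1/q)$,
$$\mathbb EL_t\le p_0\log\frac1r+\left(\sigma+\frac bq\right)\log\frac k\xi+4\xi+\epsilon\log\frac8\epsilon,\tag{10}$$
where the first term is zero if $b=0$. If distinct codewords differ in more than $(1-\alpha)k$ positions, then
$$p(\theta)>p_0+(1-\alpha)\sigma\qquad\text{for all }\theta\ne t.\tag{11}$$
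So Cond. 3.2 holds whenever the right side of (11) is at least $\gamma$. Finally, an output with 0-1 error below $\epsilon$ must translate $x_1$ correctly, and so it determines $a(t)$.

### D.2 Proof of Thm. 3.4(c)

Take $k:=\lceil8v\rceil$ and $\alpha:=1/2$. For $q\ge4$, Hoeffding's inequality bounds the probability of $k/2$ or more agreements by $e^{-k/8}$. So a greedy code with $N$ words exists.

Let $\nu$ agree with the $\mu_\theta$ on $x_0$ and $x_1$, and spread mass $g$ uniformly on $U$. For every $\theta$,
$$\chi^2:=\sum_x\frac{(\mu_\theta(x)-\nu(x))^2}{\nu(x)}=\frac{\sigma^2(q-1)}g.$$
We choose the parameters so that both conditions hold and
$$\chi^2=O\big(G\Lambda(v)/K^2\big).\tag{12}$$

*Case 1: $G\ge\gamma K/12$.* Take $q=4$, $b=r=0$, $\sigma=2\gamma$ and $\xi=\gamma/2$. The right side of (11) is $\gamma$. By (10) and the assumption on $h$,
$$\mathbb EL_t\le2\gamma\log(2k/\gamma)+2\gamma+\eta/4\le\eta.$$
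Here $\chi^2=6\gamma$. Since $\Lambda(v)\ge G/\gamma$, we have $G\Lambda(v)/K^2\ge\gamma/144$, and (12) follows.

*Case 2: $G<\gamma K/12$.* Take
$$\sigma=\frac{4G}K,\quad\xi=\frac{\min\{G,1\}}{16},\quad w:=\log\frac k\xi,\quad q=4+\left\lceil\frac{16\gamma w}G\right\rceil,\quad r=2^{-K-G/2}.$$
Choose $b$ so that $p_0=\gamma-\sigma/2$. Then $b\le4\gamma/3$ and $\gamma\le g\le2\gamma$, and the right side of (11) is $\gamma$.

Since $K>h$, the assumption on $h$ gives $w\le K/32$. Also $q\le5+w/\xi\le(k/\xi)^2$. So $kq/\xi\le2^{3w}\le2^K$, which gives $kqr\le\xi$. Now (10) yields
$$\mathbb EL_t\le\left(\gamma K-2G+\frac G8\right)+\left(\frac G8+\frac G8\right)+\frac G4+\frac G4\le\eta.$$

Finally, $\chi^2\le\sigma^2q/\gamma=O\big((G/K^2)(G/\gamma+w)\big)$. We have $G/\gamma+w\le K$ and $w\le8+G+\log(2+v/G)$. So $G/\gamma+w=O(\Lambda(v))$, which proves (12).

**The dependence on $N$.** Apply Lemma D.1 with $P_\theta=\mu_\theta^m$, $P=\nu^m$ and $\Gamma=(1+\chi^2)^m$. A successful learner guesses $a(t)$ with probability at least $7/8$. Hence $\Gamma\ge9N/16\ge N^{1/8}$. By (12), $m=\Omega(K^2v/(G\Lambda(v)))$.

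**The dependence on $\delta$.** Use the same construction with $N=2$, and give the two codewords opposite signs. Call their source distributions $\mu_1,\mu_2$, and let $A:=\sum_x\sqrt{\mu_1(x)\mu_2(x)}$.

Since $\sum_x(\sqrt{\mu_i(x)}-\sqrt{\nu(x)})^2\le\chi^2$, the triangle inequality gives $A\ge1-2\chi^2$. Also $A\ge1-g\ge1/2$. Together these imply $A\ge e^{-4\chi^2}$.

The two error probabilities of any test sum to at least $\sum\min\{\mu_1^m,\mu_2^m\}$, which is at least $A^{2m}/2$ by Cauchy–Schwarz. So $4\delta\ge e^{-8m\chi^2}$. By (12) with $v=1$, we get $m=\Omega(K^2\log(1/\delta)/(G\Lambda(1)))$. The larger of the two lower bounds is $\Omega(F)$. □

### D.3 Proof of the lower bound in Thm. 3.3

Let $C_0$ be the constant in Thm. 3.4(c), and take $C$ large in terms of $C_0$. Here $G\ge\eta\ge4\gamma$ and $\epsilon\le\gamma/3$. If $h\ge C_0\log(2v/\gamma)$, then Thm. 3.4(c) applies, and $F\ge v/\gamma\ge M$. So we may assume $v>\gamma2^{h/C_0-1}\ge h^2$.

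Fix $\alpha\in[1/h,1/2]$, and use the construction with
$$b=r=0,\quad\sigma=\frac\gamma{1-\alpha},\quad\xi=\frac\gamma2,\quad k=\left\lfloor\gamma2^{h(1-\alpha)-4}\right\rfloor,\quad q=\left\lceil\frac3{\alpha^2}\right\rceil.$$
By (10), $\mathbb EL_t\le\sigma(h(1-\alpha)-3)+3\gamma\le\eta$.

The probability of at least $\alpha k$ agreements is at most $(e/(\alpha q))^{\alpha k}\le\alpha^{\alpha k}$. So there is a code with $n:=\min\{N,\lceil\alpha^{-\alpha k}\rceil\}$ words for which (11) gives Cond. 3.2.

We have $\log n\ge h^2$ and $\log q=O(\log(1/\alpha))=O(\log h)$. Hence
$$s:=\left\lfloor\frac{\log(n/16)}{\log q}\right\rfloor=\Omega\left(\min\left\{\frac v{\log(1/\alpha)},\ \alpha k\right\}\right).$$

Let $P_\theta$ be the law of $s$ independent draws from $\mu_\theta$ conditioned on $U$, and let $P$ be uniform on $U^s$. Lemma D.1 applies with $\Gamma=q^s\le n/16$. It gives signs that cannot be guessed from these draws with probability above $5/8$.

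Outside $U$, the source does not depend on $t$. So a learner can be simulated from the $s$ draws unless more than $s$ of its samples fall in $U$. If $m\le s/(5\sigma)$, this happens with probability at most $1/5$, by Markov's inequality. The learner then succeeds with probability at most $5/8+1/5<7/8$. Therefore
$$m^*=\Omega\left(\min\left\{\frac v{\gamma\log(1/\alpha)},\ \alpha2^{h(1-\alpha)}\right\}\right).\tag{13}$$

It remains to choose $\alpha$.

- If $u\ge2(\log h)/h$, take $\alpha=u/2$. Then $v/\gamma=2^{h(1-u)}$, so $\alpha2^{h(1-\alpha)}=(u/2)2^{hu/2}v/\gamma\ge v/\gamma$. The minimum in (13) is $v/(\gamma\log(2/u))\ge M$.
- Otherwise take $\alpha=1/h$. Then $\log(1/\alpha)\le2\log(2/u)$ and $\alpha2^{h(1-\alpha)}=2^{h-1}/h$. The minimum is at least $M/2$. □

### D.4 Proof of Thm. 3.5(b)

Let $\kappa:=2^{-K}$ and take $\epsilon<\kappa$. Consider three source sentences with masses $1-\gamma-2\epsilon$, $\gamma+\epsilon$ and $\epsilon$. Two translators agree on the first two sentences, whose translations have prior probabilities $1-\kappa$ and $\kappa-\epsilon$. They send the third to different targets, each of prior probability $\epsilon/2$.

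Both translators have implausibility above $\gamma$, so Cond. 3.2 holds whichever is the truth. Their common cross-entropy tends to $\eta^*$ as $\epsilon\to0$, so Cond. 3.1 holds for small $\epsilon$. The samples have the same law under both truths, and no output has error below $\epsilon$ for both. So every learner fails with probability at least $1/2$ under one of them.

For the last claim, take two sentences of masses $1-\gamma'$ and $\gamma'$, with $\gamma'$ slightly above $\gamma$. Let the two translators have disjoint ranges. Each sends the two sentences to targets of prior probabilities $(1-\kappa)/2$ and $\kappa/2$, respectively. The cross-entropy tends to $\eta^*+1$ as $\gamma'\downarrow\gamma$. The errors of any output against the two truths sum to at least $1$, so the same argument applies to every $\epsilon\le1/2$. □

## E Proofs for the comparison with supervised translation

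We use the Vapnik–Chervonenkis relative deviation inequality [Anthony and Shawe-Taylor, 1993; see Cortes et al., 2013, for a full proof]. If a collection of sets has at most $\Pi$ traces on any $2m$ points, then for $a>0$,
$$\Pr\left[\exists B:\ \mu(B)-\hat\mu(B)>a\sqrt{\mu(B)}\right]\le4\Pi e^{-ma^2/4}.\tag{14}$$

*Proof of Thm. 4.1.* For the upper bound, let $B_\theta:=\{L_\theta>2h\}$, and output a minimizer of $\hat\mu(B_\theta)$. We have $\mu(B_t)\le\gamma/2$ and $\mu(B_\theta)\ge p(\theta)$.

The set $Y_0:=\{y:\rho(y)\ge4^{-h}\}$ has at most $4^h$ elements. The trace of $B_\theta$ on a set $X_0$ of $2m$ sentences is determined by the trace of the graph of $f_\theta$ on $X_0\times Y_0$. These graphs form a set system of VC dimension at most $d$. For $m\ge d$, Sauer's lemma therefore gives $\Pi\le(2em4^h/d)^d$.

Take $a=\sqrt\gamma/4$. Since $\ln(m/d)\le m\gamma/(128d)+\ln(128/\gamma)$, the stated sample size makes (14) at most $\delta/2$. Outside that event, $p(\theta)>\gamma$ implies $\hat\mu(B_\theta)>3\gamma/4$. By (2), $\hat\mu(B_t)\le3\gamma/4$ with probability at least $1-\delta/2$. So the minimizer has implausibility at most $\gamma$ with probability at least $1-\delta$.

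For the lower bound, use the parameters of Case 1 in Appendix D.2, with $k=(d-1)\lfloor h/16\rfloor$ and a code of size at least $e^{k/8}$. Divide $[k]$ into $d-1$ equal groups. Append to $f_\theta(i,j)$ the restriction of $\theta$ to the group containing $i$. Split the prior mass of $(i,0)$ equally among the $4^{\lfloor h/16\rfloor}$ possible restrictions.

This adds at most $\eta/4$ to the cross-entropy. The total is at most $2\gamma\log(2k/\gamma)+2\gamma+\eta/2\le\eta$, by the assumption on $h$. Cond. 3.2 and the source distributions are unchanged. So Lemma D.1, with $\chi^2=6\gamma$, gives $m=\Omega(k/\gamma)=\Omega(dh/\gamma)$.

Two translators that agree on one sentence of a group now agree on the whole group. A set witnessing the graph dimension therefore has at most one sentence from each group, and possibly $x_1$. So the graph dimension is at most $d$. The term $\log(1/\delta)/\gamma$ comes from the two-translator instance of Appendix D.2, whose graph dimension is $1$. □

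*Proof of Prop. 4.2.* Use the instance of Appendix D.3 with $N=\infty$ and $\alpha=1/h$. For $j\ne\theta_i$, replace the output $f_\theta(i,j)$ by a new target $(i,j,\theta)$ of prior probability zero. Costs and source distributions do not change, so $\Omega(2^h/h)$ unlabeled samples are still needed.

A supervised learner outputs $f_\theta$ if some label displays $\theta$. Otherwise it maps $x_0$ to $y_0$, each $(i,j)$ to $(i,0)$, and $x_1$ to its observed label (arbitrarily if none was seen).

This learner can err only on the two sets $\{(i,j):j\ne t_i\}$ and $\{x_1\}$, and only on a set that the sample missed. With $m\ge(2/\epsilon)\ln(2/\delta)$ examples, a fixed set of mass at least $\epsilon/2$ is missed with probability at most $\delta/2$. So under every source distribution, the error is below $\epsilon$ with probability at least $1-\delta$. □
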